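\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of Cubic Eigenvalue Repulsion for Random Normal Matrices with Locally Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Oas's theorem that the eigenvalues of a random $N\times N$ normal matrix repel at least cubically, at every point near which the weight is bounded. When all eigenvalues but one are held fixed, the density of the last is the weight times the squared modulus of a polynomial of unit norm. Such polynomials have bounded coefficients, and no other estimate is needed. For fixed $N$ and any normalizable weight, the spacing density is found to be asymptotic to a positive constant times $s^3$ times the mean of the weight over a circle of radius $s$. This determines exactly when the repulsion is cubic. The proof uses no orthogonal polynomials, correlation functions or gap probabilities.
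\end{abstract}

\maketitle

\section{Introduction}

Level repulsion is among the most robust predictions of random matrix theory \cite{mehta}. For the hermitian ensembles the density of small spacings $s$ vanishes as $s$, $s^2$ or $s^4$, according to the symmetry. For Ginibre's gaussian ensemble of complex matrices \cite{ginibre}, Grobe, Haake and Sommers found the power $s^3$ \cite{ghs}, and Grobe and Haake argued that it is generic in dissipative quantum chaos \cite{gh}.

Normal matrices, introduced as a model in \cite{chauyu}, make it possible to go beyond gaussian weights. Oas \cite{oas} concluded that their eigenvalues repel at least cubically for every normalizable hermitian weight. His derivation, for rotationally symmetric weights, builds a kernel from orthogonal monomials and writes the correlation functions $R_n$ as determinants. The gap probability of an annulus is then expanded in the $R_n$ and differentiated twice, and $R_2$ is expanded at short distance. The last step treats the weight as bounded near the point of observation. We shall see that some such condition is necessary.

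Later work has followed two routes. The first again goes through the kernel, by way of the two point function \cite{fks}, its large $N$ limit \cite{cz,pp}, or a Fredholm determinant \cite{akemann}. In its shortest form one bounds the spacing density by an angular integral of $R_2$, and estimates $R_3$ to show that the leading term survives. The second treats the eigenvalues as a Coulomb gas. Thoma \cite{thoma} obtains repulsion bounds uniform in $N$ from isotropic averaging and an overcrowding estimate, when the Laplacian of the potential is bounded above. Ameur \cite{ameur} proves separation at low temperature from a Bernstein inequality for weighted Lagrange polynomials.

It is folklore that two of the three powers of $s$ come from the Vandermonde determinant and one from the circumference of a circle. What a proof must control is the effect of the other $N-2$ eigenvalues. In this paper they are held fixed instead of being integrated out. They then enter through a unit vector in a finite dimensional space of polynomials, and the equivalence of norms bounds their effect wherever they lie. The idea of estimating a polynomial that vanishes at all eigenvalues but one appears in \cite{ameur}, which is the closest earlier argument known to us.

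In section II the distribution of one eigenvalue given the others is derived. In section III the theorem is proved for every $N\geq2$, without symmetry or smoothness of the weight. The proof consists of equations (\ref{metric})--(\ref{limit}), and the rest of that section discusses its scope. Section IV is a supplement which evaluates the constants.

\section{Probability Distributions, Conditional Densities}

Let $W=e^{-V}:\mathbb{C}\to[0,\infty)$ be a Borel function. The $N\times N$ normal matrices are given the weight $\exp[-\mathrm{Tr}\,V(\mathbf{M})]$ with respect to the volume induced by the metric $\mathrm{Tr}\,d\mathbf{M}^\dagger d\mathbf{M}$. We first repeat the standard passage to eigenvalues \cite{oas,cz}. Write $\mathbf{M}=\mathbf{UZU}^\dagger$ with $\mathbf{Z}=\mathrm{diag}(z_1,\dots,z_N)$, and let $d\mathbf{S}=\mathbf{U}^\dagger d\mathbf{U}$, which is antihermitian. Then $\mathbf{U}^\dagger d\mathbf{M}\,\mathbf{U}=d\mathbf{Z}+[d\mathbf{S},\mathbf{Z}]$, so that
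\begin{equation}
\mathrm{Tr}\,d\mathbf{M}^\dagger d\mathbf{M}=\sum_j|dz_j|^2+2\sum_{j<k}|z_j-z_k|^2|dS_{jk}|^2 .
\label{metric}
\end{equation}
Each complex coordinate $dS_{jk}$ on $U(N)/U(1)^N$ contributes $2|z_j-z_k|^2$ to the volume element, and the parametrization is $N!$ to one outside a null set. The eigenvalues therefore have the joint density
\begin{equation}
P_N=\frac1{\mathcal Z}\,|\Delta(z_1,\dots,z_N)|^2\prod_{j=1}^NW(z_j),
\qquad \Delta=\prod_{j<k}(z_k-z_j).
\label{jpd}
\end{equation}
We assume only that the weight is {\it normalizable}, $0<\mathcal Z<\infty$.

Put $\|f\|^2=\int|f|^2W\,d^2z$. The polynomials of degree less than $N$ with $\|f\|<\infty$ form a finite dimensional vector space. Since $W>0$ on a set of positive area, $\|\cdot\|$ is a norm on it. Any two norms on such a space are equivalent. Hence for each point $w$ there is a constant $C=C(N,W,w)$ such that
\begin{equation}
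\sum_l|a_l|\leq C\|f\|\qquad\text{for all}\quad f(z)=\sum_{l=0}^{N-1}a_l(z-w)^l .
\label{norm}
\end{equation}

Now condition on $z_1=w$. By (\ref{jpd}) the other eigenvalues have the density
\begin{equation}
P_w=\frac1{\mathcal Z_w}\,|\Delta(w,z_2,\dots,z_N)|^2\prod_{j=2}^NW(z_j).
\label{pinned}
\end{equation}
This makes sense for every $w$: clearly $\mathcal Z_w>0$, and (\ref{norm}) applied to $\Delta$ as a polynomial in $z_1$ gives $\mathcal Z_w\leq C^2\mathcal Z$. Averages with respect to $P_w$ are written $\langle\cdots\rangle$.

Finally, hold $z_3,\dots,z_N$ fixed as well. Keeping the factors of (\ref{pinned}) that contain $z_2$, we see that almost surely $z_2$ has the conditional density
\begin{equation}
|f(z)|^2W(z),\qquad f(z)=\mathrm{const}\cdot(z-w)\prod_{j=3}^N(z-z_j),\qquad \|f\|=1 .
\label{cond}
\end{equation}
The coefficients of this random polynomial thus satisfy $a_0=0$ and $\sum_l|a_l|\leq C$, whatever the positions of $z_3,\dots,z_N$.

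\section{Level Spacing Statistics}

Three quantities are needed.
\begin{itemize}
\item The {\it spacing density} $p(s,w)$ is the density of $\min_{j\geq2}|z_j-w|$ under $P_w$. (The unconditioned density used in \cite{oas} differs by a factor independent of $s$, proportional to the eigenvalue density $NW(w)\mathcal Z_w/\mathcal Z$.)
\item $D=\min_{j\geq3}|z_j-w|$ is the distance from $w$ to the fixed eigenvalues, with $D=\infty$ if $N=2$. Almost surely $D>0$.
\item $A(s,w)=\int_0^{2\pi}W(w+se^{i\theta})\,d\theta$ is the angular integral of the weight.
\end{itemize}

Each of the $N-1$ other eigenvalues is equally likely to be the one nearest to $w$, and $z_2$ is the nearest when $|z_2-w|<D$. Writing (\ref{cond}) in polar coordinates, $z=w+se^{i\theta}$, gives
\begin{equation}
p(s,w)=(N-1)\int_0^{2\pi}\big\langle\mathbf 1_{D>s}\,|f(z)|^2\big\rangle\,W(z)\,s\,d\theta .
\label{exact}
\end{equation}
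Pointwise statements refer to this version of the density. Since $a_0=0$ and $\sum_l|a_l|\leq C$, for $s\leq1$ we have
\begin{equation}
|f(z)|\leq Cs,\qquad \Big|\,\frac{|f(z)|}{s}-|a_1|\,\Big|\leq Cs .
\label{taylor}
\end{equation}
The first inequality, inserted in (\ref{exact}), is already the cubic bound,
\begin{equation}
p(s,w)\leq(N-1)\,C^2s^3A(s,w),\qquad 0<s\leq1 .
\label{upper}
\end{equation}
The two together show that the average in (\ref{exact}), divided by $s^2$, lies within $2C^2s$ of $\langle\mathbf 1_{D>s}|a_1|^2\rangle$ for every $\theta$. This last average increases to $\langle|a_1|^2\rangle$ as $s\to0$. Therefore
\begin{equation}
p(s,w)=\big[c+o(1)\big]\,s^3A(s,w),\qquad c=(N-1)\langle|a_1|^2\rangle .
\label{limit}
\end{equation}
Here $c<\infty$ because $|a_1|\leq C$, and $c>0$ because $w$ is a simple zero of $f$ whenever $D>0$. This completes the proof of the following.

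\medskip
\noindent{\bf Theorem.} {\it For every $N\geq2$, every normalizable weight $W$ and every point $w$, the spacing density of the complex normal matrix model satisfies (\ref{upper}) and (\ref{limit}), with constants $0<c,C<\infty$ depending on $N$, $W$ and $w$. In particular the repulsion is at least cubic, $p(s,w)=O(s^3)$, if $W$ is bounded near $w$. It is exactly cubic if $W$ is continuous and positive at $w$, and $p(s,w)=o(s^3)$ if $W$ tends to zero at $w$.}
\medskip

By (\ref{limit}), $p(s,w)=O(s^3)$ if and only if $A(s,w)$ stays bounded as $s\to0$. Normalizability alone does not ensure this. The weight $|z|^ae^{-|z|^2}$ is normalizable for $a>-2$, and its $p(s,0)$ is of order $s^{3+a}$. What does hold for every normalizable weight is the integrated law at almost every point. Indeed (\ref{upper}) gives
\[
\int_0^sp(t,w)\,dt\leq(N-1)\,C^2s^2\int_{|z-w|<s}W\,d^2z .
\]
By (\ref{cond}), $W$ is locally integrable outside a finite set. Lebesgue's differentiation theorem then shows that the right side is $O(s^4)$ for almost every $w$.

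The cubic bound is uniform in $w$ if $(1+|z|)^{2N-4}W(z)$ is bounded, and it then holds also for spacings collected over the whole spectrum. To see this, let $C_0$ be the constant in (\ref{norm}) at the origin. Then $\|f\|=1$ implies $|f'(u)|\leq NC_0(1+|u|)^{N-2}$ for all $u$. As $f(w)=0$, we may use $|f(z)|\leq NC_0(2+|z|)^{N-2}s$ in (\ref{exact}) for all $w$ and $s\leq1$.

A remark in \cite{oas} extends cubic repulsion to real normal matrices. This is correct away from the real axis, by the same proof. Give the real normal matrices with exactly $K$ pairs of nonreal eigenvalues their induced volume (see also \cite{sy}), and assume the weight is normalizable there. Such a matrix is $\mathbf{OBO}^T$, where $\mathbf O$ is orthogonal and $\mathbf B$ consists of real diagonal entries and $K$ blocks $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. One fixed unitary basis diagonalizes all these $\mathbf B$, and (\ref{metric}) holds with $d\mathbf S=\mathbf O^Td\mathbf O$ written in that basis. For a pair $z_{j'}=\bar z_j$ we have $dS_{jj'}=0$. The entries $dS_{jk}$ with $k\neq j,j'$ are independent complex coordinates, and row $j'$ holds their conjugates. The volume element thus depends on $z_j$ only through $\prod_{k\neq j,j'}|z_j-z_k|^2$.

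An eigenvalue in the upper half plane therefore has the conditional density $|f(z)|^2W(z)W(\bar z)$, where the zeros of $f$ are the $N-2$ eigenvalues outside its pair. If $s<\mathrm{Im}\,w$, only the other $K-1$ eigenvalues in that half plane can lie at distance $s$ from $w$. So for $K\geq2$ and these $s$, equations (\ref{exact})--(\ref{limit}) hold with $K-1$ in place of $N-1$ and $W(z)W(\bar z)$ in place of $W(z)$. For $K=1$ the density vanishes for these $s$.

The real axis has to be excluded. A real normal $2\times2$ matrix is either symmetric or a single block of the above form. With the gaussian weight, the distance between its eigenvalues has density proportional to $se^{-s^2/2}$ in the first family and to $e^{-s^2/2}$ in the second. Neither is cubic.

\section{Explicit Results}

We return to complex normal matrices. Orthogonal polynomials were not needed for the theorem, but the classical calculation with them \cite{mehta} evaluates $c$ and allows a comparison with known cases.

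Let $\phi_1,\dots,\phi_{N-1}$ be an orthonormal basis of the polynomials of degree less than $N$ that vanish at $w$. All of these have finite norm, since they are spanned by the $N-1$ polynomials (\ref{cond}) obtained by freeing each of $z_2,\dots,z_N$ in turn. Now $\Delta(w,z_2,\dots,z_N)$ is a constant multiple of $\det[\phi_k(z_{j+1})]_{j,k=1}^{N-1}$. Expanding the determinant and integrating over $z_3,\dots,z_N$ gives
\begin{equation}
(N-1)\langle|f(z)|^2\rangle=\sum_k|\phi_k(z)|^2,\qquad\text{and hence}\qquad c=\sum_k|\phi_k'(w)|^2 .
\label{basis}
\end{equation}
If $W$ depends only on $r=|z|$ and $w=0$, the $\phi_k$ may be taken proportional to $z^k$. Then, for every $N\geq2$,
\begin{equation}
p(s,0)=[1+o(1)]\,\frac{s^3\,W(s)}{\int_0^\infty r^3\,W(r)\,dr}.
\label{origin}
\end{equation}
Table \ref{table} lists the outcome for the families considered in \cite{oas}. The gaussian entry $2s^3$ agrees with \cite{ghs}.

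Equation (\ref{basis}) also gives a bound independent of $N$, by the standard comparison with the Bergman kernel of a disc. Suppose that $|V-\mathrm{Re}\,h|\leq\delta$ on the disc $|z-w|<R$, with $h$ holomorphic there. Let $q$ be a polynomial with $q(w)=0$ and $\|q\|=1$, and write $qe^{-h/2}=\sum_{l\geq1}b_l(z-w)^l$. Integration over the disc gives $\pi\sum_l|b_l|^2R^{2l+2}/(l+1)\leq e^\delta$. By the Cauchy--Schwarz inequality, for $|z-w|=s\leq R/2$,
\[
|q(z)|^2W(z)\leq\frac{e^{2\delta}}{\pi R^2}\sum_{l\geq1}(l+1)\Big(\frac sR\Big)^{2l}\leq\frac{28\,e^{2\delta}s^2}{9\pi R^4}.
\]
The sum $\sum_k|\phi_k(z)|^2$ is the maximum of $|q(z)|^2$ over such $q$ of degree less than $N$. Dropping the indicator in (\ref{exact}), we obtain
\begin{equation}
p(s,w)\leq7e^{2\delta}s^3/R^4,\qquad s\leq R/2 .
\label{uniform}
\end{equation}
For example, let $V=NQ$ with $Q$ twice continuously differentiable near $w$. Take $R=N^{-1/2}$ and let $\mathrm{Re}\,h$ be the first order Taylor polynomial of $V$ at $w$. Then one $\delta$ serves for all large $N$, and the rescaled spacing $S=\sqrt N\,s$ has density at most $7e^{2\delta}S^3$ for $S\leq1/2$.

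\section{Conclusion}

Cubic repulsion for normal matrices can be read off from the conditional distribution of a single eigenvalue. That distribution is normalized, so its polynomial factor has bounded coefficients. The zero of the polynomial at $w$ then supplies $s^2$, and the circle supplies $s$. This replaces the kernel, the determinant formula, the gap expansion and the estimation of its higher terms.

At fixed $N$ the order of repulsion depends on the weight only through its means over small circles. It is at least cubic precisely when those means stay bounded. The limiting shape of the whole spacing distribution as $N\to\infty$ is a separate question, which is not addressed here.

\begin{table}[h]
\caption{Leading behavior of the spacing density at the origin, from (\ref{origin}). The entries hold for every $N\geq2$.}
\label{table}
\begin{ruledtabular}
\begin{tabular}{llll}
Ensemble & Weight $W$ & Range & $p(s,0)$ as $s\to0$\\ \hline
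Gaussian & $e^{-r^2}$ & & $2s^3$\\
Quartic & $e^{-r^2-gr^4}$ & $g\geq0$ & $s^3\big/\int_0^\infty r^3e^{-r^2-gr^4}dr$\\
Laguerre & $r^ae^{-r}$ & $a>-2$ & $s^{3+a}/\Gamma(a+4)$\\
Legendre & $\mathbf 1_{r<1}$ & & $4s^3$\\
Jacobi & $(1-r)^a\,\mathbf 1_{r<1}$ & $a>-1$ & $s^3/B(4,a+1)$\\
Generalized gaussian & $r^ae^{-r^2}$ & $a>-2$ & $2s^{3+a}/\Gamma(2+a/2)$
\end{tabular}
\end{ruledtabular}
\end{table}

\end{document}
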